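# Pivotal Minority Reports: Trading Worker Tenure for Annotation Cost Under Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annotation platforms can cut costs by pruning repeats from workers who are likely to file a minority report. Colluding workers can pass such screening by imitating honest workers and attacking rarely. We study the minimum number of executed repeats per task needed for label error $\epsilon$ when each worker answers at most $L$ tasks. We assume a known finite model of honest responses, known colluder shares, free recruiting, and a worker class with an honest majority. We also assume that colluders cannot exactly reproduce the response distributions of a wrong label. For $L\ge\log^{11}(1/\epsilon)$, we determine the minimum cost up to a lower-order term as $\epsilon\to0$. With binary labels, one worker class, and $L\le1/\epsilon$, it is $\frac{\log L}{D}+\frac{\log(1/\epsilon L)}{R}$ if colluders see earlier responses, and $\max\{\frac{\log(1/\epsilon)}{D},\frac{\log(1/\epsilon L)}{R}\}$ if they see only their own assignments. Here $D$ and $R$ are explicit information rates. The lower bounds cover all adaptive assignment and aggregation rules. The matching policies use no gold labels, and weight each disagreement by how pivotal it was.

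## 1. Introduction

Labeled datasets are built by asking several workers the same question and aggregating their answers. Each repeat must be paid for, so platforms want to know which repeats they can do without. Liao et al. (2025) propose predicting which planned repeats will become *minority reports*, meaning responses that disagree with the reference label, and canceling them before execution. Their theory treats the retained errors as independent draws. They leave open how to value what an executed repeat reveals for later pruning, and what happens when workers respond to the policy.

These two questions are linked. Pruning concentrates work on those with good records, and a group of workers can keep good records while making its errors on the same few tasks. The platform's defense is that each attack is evidence against those who took part. That evidence is useful only while they remain on the platform. The number of repeats that can safely be removed should therefore depend on worker tenure.

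In this work, we determine that dependence. A known share of workers collude and may respond to the policy in any way. Each worker answers at most $L$ tasks. We find that the platform can hold the coalition to honest behavior except on roughly one task in $L$, and that it must pay for redundancy to cover the remaining attacks.

Our contributions are:

1. We determine the leading term of the minimum cost as $\epsilon\to0$, for every tenure $L\ge\log^{11}(1/\epsilon)$ (Theorem 1). We do so both for coalitions that see other workers' responses and for coalitions that do not. The model allows several risk classes, hidden task difficulty, and any finite set of answers. It requires known parameters, a class with an honest majority, and a condition that rules out perfect forgery.

2. We attain this cost by pruning batches of planned repeats, without gold labels. The policy charges each response for its effect on the probability of a bad outcome, and dismisses workers whose charges accumulate (Lemma 1).

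3. We show that the last two conditions are needed (Theorem 2). If perfect forgery is possible, the cost is at least of order $1/(\epsilon L)$. If no class has an honest majority, small error is unattainable.

**Notation.** Logarithms are natural, $\ell:=\log(1/\epsilon)$, and $D_{KL}$ is the Kullback–Leibler divergence. Constants in $O(\cdot)$ depend on the response model and the colluder shares, but not on $\epsilon$, $L$, or the number of tasks. Throughout, $\epsilon$ is sufficiently small.

## 2. Related literature

Karger et al. (2014) and Khetan and Oh (2016) find order-optimal annotation budgets for workers who err at random. Karger et al. argue that the limited value of adaptivity in their model comes from the transience of workers, and that reputation systems are needed to do better. We quantify the value of reputation when workers collude. Without colluders, our formula reduces to the classical cost of sequential experimental design (Chernoff 1959).

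The literature on adversarial crowdsourcing studies how to filter adversaries or estimate reliabilities from collected responses (Jagabathula et al. 2017, Kleindessner and Awasthi 2018, Ma and Olshevsky 2020). In volunteer computing, Sarmenta (2002) shows that spot checks against known answers reduce error in inverse proportion to the work each participant performs. That is the earliest appearance we know of the scale $1/L$. These papers do not determine the minimum cost of a given accuracy.

The closest sharp results concern a single testing problem with contaminated observations (Huber 1965, Brandão et al. 2020, Modak et al. 2025) or Byzantine sensors (Ren et al. 2017, Li et al. 2019). Our rate $R$ is an instance of the adversarial Stein exponent of Brandão et al., and Lemma EC.1 is the standard convexity argument behind it. In our setting a worker answers each task once and carries a record across boundedly many tasks. To our knowledge, the resulting trade-off between tenure and cost has not been characterized before.

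Our policy borrows several ideas. Charging an agent for the change she causes in a conditional expectation is familiar from dynamic mechanism design (Athey and Segal 2013), and pivot weights appear in boosting by majority (Freund 1995). Statistical detection of players who should be randomizing is studied by King and Saia (2016), Alon et al. (2022), and Huang et al. (2023). Our audits use a median-of-means tournament (Lugosi and Mendelson 2020). The pattern of guessing, verifying, and retrying follows Yamamoto and Itoh (1979).

## 3. How many repeats does a longer tenure save?

We first describe the platform and the coalition. We then define two deterministic scheduling problems and show that they give the minimum cost. Proofs appear in the Electronic Companion.

### 3.1. Preliminaries on annotation with colluders

There are $T$ tasks. Task $i$ has a hidden *state* $x_i\in\mathcal X$, drawn independently from $\pi$, and a correct label $z(x_i)$. The state can record difficulty as well as the label. Two states are *rivals* if their labels differ.

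Each worker has an observable *class* $s\in\mathcal S$, such as a bin of predicted minority-report risk. The platform can recruit workers of any class for free. On recruitment, a class-$s$ worker is a *colluder* with probability $a_s$, independently of the past, and is otherwise *honest*. This status is hidden from the platform. An honest worker answers a task in state $x$ with an independent draw from a distribution $P_{s,x}$ on $\mathcal Y$. Each worker answers at most $L$ tasks, and each task at most once.

**Assumption 1.** The sets $\mathcal X,\mathcal S,\mathcal Y$ are finite and there are at least two labels. The distributions $\pi$ and $P_{s,x}$ have full support. For every $s$, we have $a_s<1$ and $P_{s,x}\ne P_{s,x'}$ whenever $x\ne x'$. The platform knows these parameters.

The colluders act as one coalition, which knows all task states and the platform's policy. It does not see the platform's private random draws. We distinguish two cases.

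- An **open** coalition sees every earlier request and response.
- A **sealed** coalition sees only the sequence of requests sent to its own members, and their responses.

A policy sequentially recruits workers and requests responses, stops almost surely, and outputs a label for every task. It is *$\epsilon$-accurate* if the expected fraction of wrong labels is at most $\epsilon$ against every coalition strategy. Its cost is the worst-case expected number of executed repeats per task. As in Liao et al. (2025), repeats that are not executed cost nothing.

Let $C^{\rm op}(\epsilon,L)$ and $C^{\rm se}(\epsilon,L)$ be the infimum of this cost over all $T$ and all $\epsilon$-accurate policies, against open and sealed coalitions respectively.

**Example 1.** Take binary labels and one class, with honest error rate $0.2$ and colluder share $0.4$. On each task, the colluders all err with probability $0.2$, and otherwise all answer correctly. On any fixed list of tasks, a colluder's errors have exactly the same distribution as an honest worker's. No statistic of one worker's errors can distinguish the two, even with gold labels.

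On the attacked tasks, however, a randomly drawn worker errs with probability $0.52$. A majority vote of randomly drawn workers therefore has error at least $0.1$ for every odd number of repeats. Corollary 1 below shows that $O(\ell)$ repeats nevertheless suffice for error $\epsilon$ once $L\ge\ell^{11}$.

### 3.2. Optimization models of the repeat schedule

For a class $s$ and states $x,x'$, define two information rates:

$$
D_s(x,x'):=D_{KL}(P_{s,x}\,\|\,P_{s,x'}),\qquad
R_s(x,x'):=\min_G D_{KL}\big(P_{s,x}\,\|\,(1-a_s)P_{s,x'}+a_sG\big),
$$

where $G$ ranges over distributions on $\mathcal Y$. Fix a minimizer $G_s^{x,x'}$, and let

$$Q_s^{x,x'}:=(1-a_s)P_{s,x'}+a_sG_s^{x,x'}.$$

The rate $D_s$ measures the evidence for $x$ over $x'$ in a response that can be treated as honest. The rate $R_s\le D_s$ measures what remains if colluders may be disguising $x'$ as $x$. A pair of rivals $(x,x')$ is **forgeable** if $R_s(x,x')=0$ for every $s$.

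A *schedule* $\sigma=(s_1,\dots,s_{|\sigma|})$ lists the classes of the executed repeats in order. For a fixed pair $(x,x')$, write $D_{\le t}:=\sum_{r\le t}D_{s_r}$ and $R_{>t}:=\sum_{r>t}R_{s_r}$, and let $D(\sigma)$ and $R(\sigma)$ be the full sums. For $b\in[0,\infty]$, define

$$
I_b^{\rm op}(\sigma;x,x'):=\max_{0\le t\le|\sigma|}\big\{\min(b,D_{\le t})+R_{>t}\big\},\tag{1}
$$

$$
I_b^{\rm se}(\sigma;x,x'):=\min\big\{D(\sigma),\;b+R(\sigma)\big\}.\tag{2}
$$

For $\bullet\in\{{\rm op},{\rm se}\}$, the scheduling problem is

$$
n_x^\bullet(h,b):=\min\big\{|\sigma|\;:\;I_b^\bullet(\sigma;x,x')\ge h\text{ for every rival }x'\text{ of }x\big\}.
$$

The sealed problem is an integer linear program in the class counts. The open problem is one in the class counts between consecutive cuts $t$, once the order of the rivals' cuts is fixed. At $b=\infty$, both (1) and (2) equal $D(\sigma)$, and we write $n_x(h,\infty)$.

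### 3.3. Theoretical analysis of the minimum cost

Our main result is that these problems give the minimum cost when $b=\log L$.

**Theorem 1.** *Under Assumption 1, suppose that $\min_s a_s<1/2$ and that no pair is forgeable. Then for $\bullet\in\{{\rm op},{\rm se}\}$, as $\epsilon\to0$ and uniformly over $L\ge\ell^{11}$,*

$$
C^\bullet(\epsilon,L)=\sum_x\pi_x\,n_x^\bullet(\ell,\log L)+O\big(\sqrt{\ell\log\ell}\big).
$$

To interpret the result, note that a coalition can attack about one task in $L$ without exposing many of its members. A sealed coalition must pick these tasks blindly. The rarity of attacks then adds $\log L$ to the evidence $R(\sigma)$, which gives (2). An open coalition waits for the one task in $L$ on which chance has already favored a wrong label. Evidence then accumulates at rate $D$ until it reaches $\log L$, and at rate $R$ afterwards, which gives (1).

The formula is explicit for symmetric binary errors.

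**Corollary 1.** *Suppose there are two states with different labels, and an honest class-$s$ worker reports the wrong label with probability $\phi_s\in(0,1/2)$. Let $\psi_s:=\phi_s+a_s(1-\phi_s)$. Then*

$$D_s=D_{KL}(1-\phi_s\,\|\,\phi_s),\qquad R_s=D_{KL}\big(1-\phi_s\,\|\,\min(\psi_s,1-\phi_s)\big).$$

*Under the conditions of Theorem 1, and up to $O(\sqrt{\ell\log\ell})$,*

$$
C^{\rm op}=\frac{\min(\ell,\log L)}{\max_sD_s}+\frac{(\ell-\log L)_+}{\max_sR_s}.
$$

*With a single class, and to the same precision,*

$$
C^{\rm se}=\max\Big\{\frac{\ell}{D},\;\frac{\ell-\log L}{R}\Big\}.
$$

**Example 2.** Take one class with $\phi=0.042$, the minority-report rate of the larger dataset in Liao et al. (2025), and a hypothetical colluder share of $0.2$. Then $D\approx2.86$ and $R\approx1.23$. For $L=\epsilon^{-\lambda}$, the limits of $C/\ell$ are:

| $\lambda$ | 0.25 | 0.50 | 0.75 | $\ge1$ |
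|---|---|---|---|---|
| Open | 0.70 | 0.58 | 0.47 | 0.35 |
| Sealed | 0.61 | 0.41 | 0.35 | 0.35 |

An open coalition raises the leading cost for every $\lambda<1$. A sealed coalition has no first-order effect once $\lambda\ge1-R/D\approx0.57$.

Now add a lower-risk class with $\phi=0.01$ and colluder share $0.45$. It has $D\approx4.50$ but $R\approx0.73$. Against an open coalition with $0<\lambda<1$, the optimal schedule starts with this class and finishes with the riskier one. Keeping only the lowest-risk class is strictly more expensive.

The next result describes what happens outside the conditions of Theorem 1.

**Theorem 2.** *Under Assumption 1, the following hold for both kinds of coalition and all small $\epsilon$.*

1. *If some pair is forgeable, there is a constant $c>0$ such that $C^\bullet(\epsilon,L)\ge c/(\epsilon L)-1$ for every $L$.*
2. *If $\min_sa_s<1/2$ and $L\ge\ell^{11}/\epsilon$, then $C^\bullet(\epsilon,L)=\sum_x\pi_xn_x(\ell,\infty)+O(\sqrt{\ell\log\ell})$, even if some pairs are forgeable.*
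3. *If $\min_sa_s\ge1/2$, no policy is $\epsilon$-accurate.*

Thus, with a forgeable pair and an honest-majority class, the cost is logarithmic in $1/\epsilon$ for $\lambda>1$ and at least polynomial for $\lambda<1$.

## 4. Pruning on pivotal minority reports

We now describe the policies behind the upper bounds. We assume $\min_sa_s<1/2$ throughout this section.

### 4.1. Panels, audits, and ledgers

The platform processes tasks in batches of $B:=\min(L,\lceil\epsilon^{-2}\rceil)$. For each batch it recruits a fresh *panel* of $W$ workers. The panel consists of $O(\ell)$ *groups*, each with $N:=\lceil2\ell^3\rceil$ workers of one class. The platform also recruits $O(\ell)$ *auditors* from a class with $a_s<1/2$.

The tasks of a batch receive one *trial* each, in turn. A trial follows a privately drawn *script* $\omega$. Given the responses so far in the trial, the script names the next active panel member to ask, or stops. It asks at most $n$ workers, each at most once. After a trial ends, it is audited with independent probability $1/\ell$, in which case all auditors answer the task.

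A *check* is a pair $(x,F)$, where $x$ is a state and $F$ is a set of trial outcomes. An outcome consists of the script and the responses. For a partial response sequence $\eta$, let $V(\omega,\eta)$ be the probability of ending in $F$ if all remaining responses are honest for state $x$. Put

$$U(\omega,\eta):=(1+1/n)^{-|\eta|}\,V(\omega,\eta).$$

A worker who answers $y$ after $\eta$ is charged

$$U(\omega,\eta y)-U(\omega,\eta).\tag{3}$$

For intuition, take binary labels and one class with error rate $\phi$. Let $F$ be the event that at least $d$ of $t$ responses are minority reports relative to the true label. If $Y$ indicates that the current response is one, then

$$V(\omega,\eta y)-V(\omega,\eta)=(Y-\phi)\cdot\Pr(\text{exactly }d-1\text{ of the other responses are minority reports}\mid\eta).$$

The charge is thus an excess minority report weighted by the probability that it is pivotal. The discount in $U$ gives honest workers a slight negative drift.

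A worker's *true ledger* for $(x,F)$ is the sum of her charges over audited trials whose task has state $x$. The platform does not know the states, so it estimates them. Given a finite family $\mathcal F$ of checks, let

$$H:=(2n+2)\big(4\ell+\log(W|\mathcal F|)\big),$$

and let $K$ be a constant fixed in the proof of Lemma 1. After each audit, the platform takes three steps.

1. **Estimate states.** An auditor *prefers* one assignment of states to another, on a set of tasks, if it gives her responses to those tasks strictly higher honest likelihood. An assignment to the audited tasks is *stable* if, for every set of $K$ audited tasks and every alternative that differs on all $K$, a strict majority of auditors prefer it to the alternative on that set. Choose a stable assignment, or any assignment if none is stable.
2. **Recompute ledgers** using these estimated states.
3. **Dismiss** each worker with an estimated ledger of at least $H+K$, and prune her remaining repeats. Skip any dismissal that would leave a class-$s$ group with fewer than $(1-a_s-1/\ell)N$ active members.

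Call the panel *sound* if colluders make up at most a share $a_s+1/\ell$ of the active members of each class-$s$ group.

**Lemma 1.** *For a suitable constant $K$ and $O(\ell)$ auditors, the following hold against every coalition, conditionally on the task states and all earlier batches.*

1. *With probability at least $1-\epsilon^3$, no honest worker is dismissed and the panel is sound throughout the batch.*
2. *For every check $(x,F)\in\mathcal F$, including one selected on the basis of the workers' statuses,*

$$
\mathbb E\sum_j\mathbf 1\{\text{trial }j\text{ ends in }F\}\le e\,\mathbb E\sum_jV(\omega_j,\emptyset)+O(\ell WH),
$$

*where both sums run over the trials whose task has state $x$.*

A monitored event therefore occurs at most $e$ times as often as it would with honest workers, apart from an allowance that does not grow with the batch size.

### 4.2. Trials

Let $m:=c_1\sqrt{\ell\log\ell}$ for a large constant $c_1$. For each state $x$, let $\sigma_x$ be a schedule attaining $n_x^\bullet(\ell+3m,\log B)$.

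Every trial begins with a *pilot*. It asks $O(\log\ell)$ active members of a separate pilot group and computes the maximum-likelihood state $\hat x$. The pilot is long enough to be correct with probability $1-1/\ell$ under honest responses. If $\hat x=x$, the *main phase* collects responses $y_r$ from the classes in $\sigma_x$. For a rival $x'$ and a cut $t$, we use the tests

$$
\sum_{r\le t}\log\frac{P_{s_r,x}(y_r)}{P_{s_r,x'}(y_r)}\ge D_{\le t}-m,\tag{4}
$$

$$
\sum_{r>t}\log\frac{P_{s_r,x}(y_r)}{Q_{s_r}^{x,x'}(y_r)}\ge R_{>t}-m.\tag{5}
$$

A trial *succeeds* if it accepts a label and $\hat x$ is the true state. For every state, both policies use the check that the trial does not succeed.

**Open coalition.** The panel has one group for each position $r$ and class $s$. Response $r$ comes from a uniformly random active member of group $(r,s_r)$. The trial accepts $z(x)$ if, for every rival $x'$, both tests hold at a fixed maximizer $t$ of (1). For each pair of rivals, we add the check

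$$\big(x',\;\{\hat x=x\text{ and (4) holds for }x'\}\big).$$

Here $W=O(\ell^4)$, $n=O(\ell)$, and $|\mathcal F|=O(1)$, so $\ell WH=O(\ell^7)$.

**Sealed coalition.** The panel has one main group per class. The main phase draws uniformly random sets of active members, with the class counts of $\sigma_x$, and asks them in uniformly random order. It accepts $z(x)$ if, for every rival, (4) holds with $t=|\sigma_x|$ and (5) holds with $t=0$.

With probability $\ell^{-3}$, the main phase is replaced by a *probe*, which never accepts. A probe draws $u_s$ uniformly from $[0,1]$ for each class and selects each active member of main group $s$ independently with probability $u_s$. It asks the selected workers in uniformly random order. Probes show how the coalition behaves when it holds unusually many seats on a task.

A *tally* $\tau\in\{0,\dots,N\}^{\mathcal S\times\mathcal Y}$ counts responses by class and answer. For each state, each subset of the main groups' members, and each tally, we add the check that the trial is a probe in which that subset produces that tally. Here $W$, $n$, and $\log|\mathcal F|$ are all $O(\ell^3)$, so $\ell WH=O(\ell^{10})$.

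Under both policies, a task whose trial does not accept returns to the queue. The platform runs batches while at least $B$ tasks are unlabeled, and labels the rest arbitrarily.

Within a batch, these policies only need to prune. Each task can be planned for every recruit, with the pilot group first and the auditors last. The other workers are ordered by position in the open case, and at random for each task in the sealed case.

## 5. Conclusion and discussion

Under the conditions of Theorem 1, worker tenure substitutes for repeated annotation at a rate set by $D$ and $R$. The analysis has three implications for pruning. A record of disagreements should account for when each disagreement occurred. The class with the lowest minority-report risk need not provide the best protection against collusion. Finally, hiding other workers' responses can reduce the tenure needed to neutralize collusion by a power of $1/\epsilon$.

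The results are asymptotic, and our policies are not tuned for practice. They use large panels and a large number of tasks, and the sealed policy keeps $2^{O(\ell^3)}$ ledgers. We have not optimized the exponent $11$. We do not determine the cost for bounded tenure, or an upper bound matching Theorem 2(1). It would also be useful to allow recruiting costs, and to learn the response model while pruning.

---

# Electronic Companion

## EC.1. Proofs

Section EC.1.1 collects supporting results. Section EC.1.2 proves the lower bounds, Section EC.1.3 proves Lemma 1, and Section EC.1.4 proves the upper bounds. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $v$ with probability at most $1/v$.

### EC.1.1. Supporting results

**Lemma EC.1.** *We have $0\le R_s\le D_s$. If $y$ has law $(1-a')P_{s,x'}+a'G$, where $G$ is arbitrary and $0\le a'\le a_s+2/\ell$, then*

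$$\mathbb E\big[P_{s,x}(y)/Q_s^{x,x'}(y)\big]\le1+O(1/\ell).$$

*Proof.* Taking $G=P_{s,x'}$ gives $R_s\le D_s$.

The distribution $Q=Q_s^{x,x'}$ minimizes $D_{KL}(P_{s,x}\|\cdot)$ over the convex set $\mathcal M$ of mixtures $(1-a_s)P_{s,x'}+a_sG$, all of which have full support. The derivative at $Q$ toward any $Q'\in\mathcal M$ is nonnegative, which says that $\sum_yQ'(y)P_{s,x}(y)/Q(y)\le1$.

If $a'\le a_s$, the law of $y$ lies in $\mathcal M$. Otherwise it is pointwise at most a member of $\mathcal M$ plus $(2/\ell)G$, and the ratio $P_{s,x}/Q$ is bounded. ∎

**Lemma EC.2.** *The value $n_x^\bullet(h,b)$ is nonincreasing in $b$ and equals $n_x(h,\infty)$ when $b\ge h$. If no pair is forgeable, or if $b=\infty$, then uniformly in $h,b,u\ge0$,*

$$n_x^\bullet(h,b)=O(h+1),\qquad n_x^\bullet(h+u,b)\le n_x^\bullet(h,b+u)+O(u+1).$$

*Proof.* Since $R_s\le D_s$, both (1) and (2) satisfy

$$\min(b,D(\sigma))\le I_b\le D(\sigma),\qquad I_b\le I_{b+u}\le I_b+u.$$

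This proves the first sentence.

Appending one repeat of every class raises $I_b$ by at least $\sum_sR_s$, and raises $I_\infty$ by $\sum_sD_s$. Under the stated conditions, this gain is at least a positive constant for every rival. Starting from the empty schedule gives the first bound. A schedule feasible for $(h,b+u)$ has $I_b\ge h-u$, so $O(u+1)$ further repeats make it feasible for $(h+u,b)$. ∎

Fix an integer $\bar n=O(\ell)$ that bounds $n_x^\bullet(2\ell,b)$ in these cases. We choose the constant $c_1$ in $m$ so that the following holds.

> **(Z)** Suppose at most $\bar n$ responses are drawn from the laws $P_{s_r,x}$, with classes chosen adaptively. With probability at least $1-1/\ell$, for every $x'$ and every interval of consecutive responses, the sum of $\log(P_{s_r,x}/P_{s_r,x'})$ is within $m$ of the sum of $D_{s_r}$, and the sum of $\log(P_{s_r,x}/Q^{x,x'}_{s_r})$ is within $m$ of the sum of $R_{s_r}$.

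The centered terms are bounded martingale differences, so (Z) follows from Azuma's maximal inequality and a union bound over $x'$.

*Proof of Corollary 1.* A contaminated response is wrong with a probability that ranges over $[(1-a_s)\phi_s,\psi_s]$. The value closest to $1-\phi_s$ gives $R_s$.

Write $D^*=\max_sD_s$, $R^*=\max_sR_s$, and $b=\log L$. Take a feasible open schedule with maximizing cut $t$, and set $u=\min(b,D_{\le t},\ell)$. Then $t\ge u/D^*$ and $|\sigma|-t\ge(\ell-u)/R^*$. Since $R^*\le D^*$, the sum of these bounds is smallest at $u=\min(b,\ell)$. A class attaining $D^*$ followed by a class attaining $R^*$ achieves this value up to rounding.

The sealed formula follows directly from (2). Theorem 1 completes the proof. ∎

### EC.1.2. Proofs of the lower bounds

Fix an $\epsilon$-accurate policy of finite cost. We construct a coalition strategy from a level $\theta\ge1$ and an integer cap $J\ge1$.

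Each task $i$ receives an independent uniform *target* $w_i\in\mathcal X$.

- A sealed coalition *triggers* each task at the outset, independently with probability $e^{-\theta}$.
- An open coalition triggers task $i$ as soon as $\sum\log(P_{s,w_i}(y)/P_{s,x_i}(y))$, summed over the responses to that task so far, reaches $\theta$.

A request is *hot* if its task is already triggered and fewer than $J$ earlier hot requests on that task went to colluders. A class-$s$ colluder answers a hot request from $G_s^{w_i,x_i}$ and any other request from $P_{s,x_i}$. Each coalition has the information needed to follow its strategy.

Let $\epsilon_i$ be the resulting error probability on task $i$, so that $\sum_i\epsilon_i\le\epsilon T$. Let $M_i$ be the number of responses to task $i$.

**Step 1: Few tasks are affected by attacks.** Until a task is triggered, every response to it has the honest law conditionally on the past. The likelihood ratio used by the open coalition is therefore a martingale up to that time. In both cases, each task is triggered with probability at most $e^{-\theta}$.

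Call a worker *exposed* if her class has $a_s>0$ and she ever receives a hot request. Call a task *tainted* if it is triggered or is ever answered by an exposed worker.

Consider an observer who knows the states, targets, initial triggers, and the platform's random seed. The observer sees the transcript and learns each worker's status at her first hot request. This information determines which requests are hot. Before her first hot request, a worker's status has had no effect on what the observer sees. At that request, she is therefore a colluder with conditional probability $a_s$.

It follows that the expected number of exposed workers is at most a constant times the expected number of exposed colluders. The latter is at most $JTe^{-\theta}$. Since each worker answers at most $L$ tasks,

$$
\frac1T\sum_i\Pr(i\text{ is tainted})=O(JLe^{-\theta}).\tag{EC.1}
$$

**Step 2: Changing the state of one task.** Fix a task $i$ and rivals $x,x'$. The *record* consists of:

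- the platform's seed and the complete transcript;
- the states, targets, and initial triggers of the other tasks;
- the status of each worker who receives a hot request on another task.

Let $\mu_x$ be the law of the record when $x_i=x$ and requests on task $i$ are never hot. This process can be coupled to agree with the actual one unless $i$ is triggered. Hence, for every event $A$ determined by the record,

$$
\Pr(x_i=x,\ i\text{ is never triggered},\ A)\le\pi_x\,\mu_x(A).\tag{EC.2}
$$

Let $\Omega$ be the event that $M_i\le J$ and that no worker who answers $i$ is exposed through another task. Let $\sigma=(s_r)$ and $(y_r)$ be the classes and responses on task $i$. Consider the following scenarios in the actual process.

| Coalition | Scenario | Probability | Cut $\kappa$ |
|---|---|---|---|
| Open | $x_i=x'$, $w_i=x$ | $\pi_{x'}/\lvert\mathcal X\rvert$ | trigger time, or $M_i$ if none |
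| Sealed | $x_i=x'$, not triggered | $\pi_{x'}(1-e^{-\theta})$ | $M_i$ |
| Sealed | $x_i=x'$, $w_i=x$, triggered | $\pi_{x'}e^{-\theta}/\lvert\mathcal X\rvert$ | $0$ |

The trigger time in the first row is the first $t$ with $\sum_{r\le t}\log(P_{s_r,x}(y_r)/P_{s_r,x'}(y_r))\ge\theta$. It is a function of the record.

Let $\nu$ be the law of the record conditional on one of these scenarios. We claim that on $\Omega$,

$$
\frac{d\mu_x}{d\nu}=\prod_{r\le\kappa}\frac{P_{s_r,x}(y_r)}{P_{s_r,x'}(y_r)}\;\prod_{r>\kappa}\frac{P_{s_r,x}(y_r)}{Q_{s_r}^{x,x'}(y_r)}.\tag{EC.3}
$$

To see this, condition on the seed and on the other tasks' states, targets, and initial triggers. The record determines which requests on other tasks are hot. Under $\nu$, the hot requests on $i$ are exactly those after $\kappa$, because the cap cannot bind when $M_i\le J$. After summing over the unrevealed statuses, the probability of the record is therefore a product over workers.

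A worker who does not answer $i$ contributes the same factor under both laws. On $\Omega$, a worker who answers $i$ either has $a_s=0$, or has an unrevealed status and no hot request elsewhere. Her responses to other tasks thus contribute a common factor. Her response to $i$ contributes $P_{s,x}$ under $\mu_x$. Under $\nu$, it contributes $P_{s,x'}$ if the request is not hot, and the mixture $Q_s^{x,x'}$ if it is. This proves (EC.3).

**Step 3: The lower bound in Theorem 1.** Take $J=\bar n$ and $\theta=\log L+2\log\ell$, so that (EC.1) is $O(1/\ell)$. Let $Z$ be the event in (Z) for the first $\min(M_i,\bar n)$ responses to task $i$. Then $\mu_x(Z)\ge1-1/\ell$. Define

$$A_{x'}:=\Omega\cap Z\cap\{I_\theta^\bullet(\sigma;x,x')<\ell-3m\}\cap\{\text{task }i\text{ is labeled }z(x)\}.$$

In the open case, the logarithm of (EC.3) on $A_{x'}$ is at most

$$\min\big(\theta+O(1),\,D_{\le\kappa}+m\big)+R_{>\kappa}+m\;\le\;I_\theta^{\rm op}+2m\;<\;\ell-m.$$

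In the sealed case, split $A_{x'}$ into two parts. If $D(\sigma)<\ell-3m$, the second scenario gives a log density below $\ell-m$. Otherwise $\theta+R(\sigma)<\ell-3m$, and the third scenario gives a log density below $\ell-m-\theta$.

In every case, the density is at most $O(e^{\ell-m})$ times the probability of the scenario. The label $z(x)$ is wrong in each scenario, so

$$\mu_x(A_{x'})=O(e^{\ell-m}\epsilon_i).$$

If $M_i<n_x^\bullet(\ell-3m,\theta)$, then $M_i\le J$ and some rival has $I_\theta^\bullet<\ell-3m$. By (EC.2),

$$
\Pr\big(M_i<n_{x_i}^\bullet(\ell-3m,\theta)\big)\le\Pr(i\text{ is tainted})+\epsilon_i+1/\ell+O(e^{\ell-m}\epsilon_i).
$$

The right-hand side averages to $O(1/\ell)$ over $i$. Since $n_x^\bullet=O(\ell)$, the cost is at least $\sum_x\pi_xn_x^\bullet(\ell-3m,\theta)-O(1)$. Because $\theta\le\log L+3m$, Lemma EC.2 with $u=3m$ shows that this is at least

$$\sum_x\pi_x\,n_x^\bullet(\ell,\log L)-O(m).$$

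The same argument with $\theta=\infty$, so that no task is triggered, proves the lower bound in Theorem 2(2). ∎

*Proof of Theorem 2(1).* Let $(x,x')$ be forgeable, so that $Q_s^{x,x'}=P_{s,x}$ for every $s$. Use the sealed strategy, which is also available to an open coalition. In the third scenario, the density (EC.3) equals $1$.

Let $C$ be the cost of the policy and set $J=\lceil4(C+1)/\pi_x\rceil$. By Markov's inequality, $\Pr(M_i>J)$ averages to at most $\pi_x/4$. Set $e^\theta=c'JL$, with the constant $c'$ large enough that (EC.1) is at most $\pi_x/4$.

For $\epsilon\le\pi_x/4$, the probability that a task has state $x$, is untainted, has $M_i\le J$, and is labeled correctly then averages to at least $\pi_x/4$. By (EC.2) and (EC.3), this probability is $O(e^\theta\epsilon_i)$. Hence $JL\epsilon$ is bounded below by a positive constant, and so is $(C+1)L\epsilon$. ∎

*Proof of Theorem 2(3).* The coalition draws an independent copy $(\tilde x_i)$ of the states. Each class-$s$ colluder decides once, independently with probability $1/(2a_s)$, to answer honestly for the states $(\tilde x_i)$. Otherwise she answers honestly for $(x_i)$.

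Every worker now follows each list with probability $1/2$. The joint law of the two lists and the output is therefore unchanged when the lists are swapped. So each task is mislabeled with probability at least $\frac12\Pr(z(x_i)\ne z(\tilde x_i))$, a positive constant. ∎

### EC.1.3. Proof of Lemma 1

We define three events, each of which fails with probability $O(\ell\epsilon^4)$.

**The groups are representative.** By Hoeffding's inequality, a class-$s$ group has more than $(a_s+1/\ell)N$ colluders with probability at most $e^{-2N/\ell^2}\le\epsilon^4$. The first event is that none of the $O(\ell)$ groups does.

**The true states are stable.** Let $s$ be the auditors' class, and let

$$\beta:=\max_{x\ne x'}\sum_y\sqrt{P_{s,x}(y)P_{s,x'}(y)}<1.$$

Choose constants $K$ and $\gamma>0$ such that $(1-a_s)(1-\beta^K)\ge1/2+\gamma$. Draw in advance every honest auditor's response to all $B$ tasks.

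Fix $K$ tasks and an alternative that is wrong on all of them. Markov's inequality, applied to the square root of the likelihood ratio, shows that an honest auditor fails to prefer the truth with probability at most $\beta^K$. Each auditor is thus, independently, both honest and in favor of the truth with probability at least $1/2+\gamma$.

There are at most $(B|\mathcal X|)^K=e^{O(\ell)}$ such comparisons. By Hoeffding's inequality, $O(\ell)$ auditors suffice for the truth to win all of them with probability $1-\epsilon^4$. This is the second event.

On this event, the true assignment is always stable. Two stable assignments differ on fewer than $K$ tasks, since otherwise a strict majority would prefer each to the other. Every charge lies in $[-1,1]$, and each task contributes at most one charge to a given ledger. Hence every estimated ledger is always within $K$ of the true ledger.

**Honest ledgers stay below $H$.** Fix a check $(x,F)$ and an honest worker. Suppose she is asked after $\eta$ in a trial with state $x$, and let $\xi$ be her charge (3). Write $U=U(\omega,\eta)$ and condition on the script and the past.

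By the definition of $V$, we have $\mathbb E\,U(\omega,\eta y)=\frac{n}{n+1}U$. Since all values of $U$ lie in $[0,1]$,

$$\mathbb E\,\xi=-\frac{U}{n+1},\qquad\mathbb E\,\xi^2\le\mathbb E\,U(\omega,\eta y)^2+U^2\le2U.$$

Let $\delta=1/(2n+2)$. The inequality $e^v\le1+v+v^2$ for $|v|\le1$ gives

$$\mathbb E\,e^{\delta\xi}\le1-\frac{\delta U}{n+1}+2\delta^2U=1.$$

She is asked at most once per trial, and the audit coin is independent of the trial. Therefore $\exp(\delta\cdot\text{true ledger})$ is a supermartingale across trials. By Ville's inequality and a union bound, some honest true ledger reaches $H$ with probability at most $W|\mathcal F|e^{-\delta H}=\epsilon^4$. The third event is that none does.

**Conclusion.** Let $\mathcal G$ be the intersection of the three events. Then $\Pr(\mathcal G)\ge1-\epsilon^3$. On $\mathcal G$, honest estimated ledgers stay below $H+K$, so only colluders are dismissed. The panel therefore stays sound and no dismissal is skipped. This proves part 1.

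On $\mathcal G$, a worker who is active at the start of a trial has true ledger below $H+2K$. A true ledger changes only when its owner is asked, so every final true ledger is at most $H+2K+1$.

Within a trial, the charges telescope. Since $(1+1/n)^{-n}\ge e^{-1}$, their sum is at least $e^{-1}\mathbf 1\{\text{the trial ends in }F\}-V(\omega,\emptyset)$. Summing over the audited trials with state $x$ gives, on $\mathcal G$ and for all checks simultaneously,

$$
\sum_{j\text{ audited}}\mathbf 1\{j\text{ ends in }F\}\le e\sum_{j\text{ audited}}V(\omega_j,\emptyset)+eW(H+2K+1).
$$

Off $\mathcal G$, the left-hand side is at most $B$. Each audit coin is independent of its trial and of the statuses. Taking expectations and multiplying by $\ell$ proves part 2, because $\ell\epsilon^3B\le1$. ∎

### EC.1.4. Proofs of the upper bounds

We first show that the expected number of wrong acceptances in a batch is $o(\epsilon)B$, conditionally on the states and the earlier batches. By Lemma 1(1), trials that start with an unsound panel contribute at most $\epsilon^3B$.

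Fix rivals $x,x'$. Let $\mathcal E$ be the expected number of trials that start with a sound panel, have true state $x'$, and accept with $\hat x=x$. It suffices to show that $\mathcal E=o(\epsilon)B$.

**Step 1: Open coalition.** Let $t$ be the cut for $(x,x')$. Under honest responses in state $x'$, and given $\hat x=x$, the likelihood ratio in (4) has mean $1$. The check for this pair therefore has $V(\omega,\emptyset)\le e^{m-D_{\le t}}$. By Lemma 1(2), the expected number of state-$x'$ trials with $\hat x=x$ that pass (4) is at most

$$
Be^{1+m-D_{\le t}}+O(\ell^7).\tag{EC.4}
$$

Consider such a trial, started with a sound panel, and condition on everything observed through response $t$. Each later worker is a fresh uniform draw from a separate group. Given the past, she is a colluder with probability at most $a_{s_r}+1/\ell$.

By Lemma EC.1, the likelihood ratio in (5) has conditional mean at most $(1+O(1/\ell))^{\bar n}=O(1)$. So (5) holds with conditional probability $O(e^{m-R_{>t}})$. Multiplying this by (EC.4) gives

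$$
\mathcal E\le B\cdot O(\ell^7)\exp\big(2m-\min(\log B,D_{\le t})-R_{>t}\big)\le B\cdot O(\ell^7)\,e^{-\ell-m}=o(\epsilon)B.
$$

For Theorem 2(2), use the open policy with schedules attaining $n_x(\ell+3m,\infty)$ and with $t=|\sigma_x|$. Then $B\ge\ell^{11}/\epsilon$, and (EC.4) is itself $o(\epsilon)B$. This policy also works against a sealed coalition.

**Step 2: Sealed coalition.** For a tally $\tau$, let $c(\tau)$ be its vector of class counts. Let $p(\tau)$ be the probability that honest workers with these class counts produce $\tau$ in state $x'$.

Consider a trial $j$ with state $x'$. Condition on everything that precedes its main phase, including the statuses and the coalition's private state, but not on the platform's draws for the main phase. During that phase, the coalition sees only the ordered list of its own members who are asked. Given its class counts, this list is uniform over ordered lists of distinct active colluders. This holds both in a probe and in an ordinary main phase.

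Consequently, the probability $f_j(\tau)$ that the coalition produces $\tau$, given class counts $c(\tau)$, is the same in both. We set $f_j(\tau)=0$ if there are too few active colluders for these counts.

If a main group has $k$ active colluders, a probe selects exactly $c$ of them with probability

$$\binom kc\int_0^1u^c(1-u)^{k-c}\,du=\frac1{k+1},\qquad 0\le c\le k.$$

Trial $j$ is therefore a probe with coalition tally $\tau$ with conditional probability at least $\ell^{-3}(N+1)^{-|\mathcal S|}f_j(\tau)$.

Apply Lemma 1(2) to the check for state $x'$, tally $\tau$, and the actual set of colluders in the main groups. This check has $V(\omega,\emptyset)\le p(\tau)$. We obtain

$$
\mathbb E\sum_jf_j(\tau)\le\ell^{O(1)}\big(Bp(\tau)+1\big).\tag{EC.5}
$$

Now consider an ordinary main phase with $\hat x=x$. Let $q_j(\tau)$ be the probability that it draws colluders with class counts $c(\tau)$. Let $g(\tau)$ be the probability that honest responses in the remaining seats complete $\tau$ to a tally that passes both tests against $x'$. We set $g(\tau)=0$ if $c(\tau)$ does not fit in $\sigma_x$.

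The tests depend only on the total tally, and the coalition does not see honest responses. The trial thus accepts with conditional probability at most $\sum_\tau f_j(\tau)q_j(\tau)g(\tau)$. We bound the factors in two ways.

First, $p(\tau)g(\tau)$ is at most the probability that (4) holds when every seat is honest. Hence

$$p(\tau)\,g(\tau)\le e^{m-D(\sigma_x)}.$$

Second, $q_j(\tau)g(\tau)$ is at most the probability that (5) holds when every colluder gives a response maximizing $P_{s,x}/Q_s^{x,x'}$. Draw the workers one at a time. A sound main group has $\Theta(\ell^3)$ active members and only $O(\ell)$ are drawn, so each draw is a colluder with conditional probability at most $a_s+2/\ell$. By Lemma EC.1 and Markov's inequality, there is a constant $c_2$ such that, for a sound panel,

$$q_j(\tau)\,g(\tau)\le\min\big\{g(\tau),\;c_2e^{m-R(\sigma_x)}\big\}.$$

This bound is deterministic, so we may multiply it by (EC.5). We use the first entry of the minimum on the term $Bp(\tau)$ and the second entry on the term $1$. Summing over the $\ell^{O(1)}$ tallies gives

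$$
\mathcal E\le\ell^{O(1)}\Big(Be^{m-D(\sigma_x)}+e^{m-R(\sigma_x)}\Big)\le B\,\ell^{O(1)}\exp\big(m-I^{\rm se}_{\log B}(\sigma_x;x,x')\big)=o(\epsilon)B.
$$

**Step 3: Total error and cost.** Take any $T\ge2B/\epsilon$. Under honest responses, a trial fails to succeed with probability $O(1/\ell)$, by the choice of the pilot, fact (Z), and the probe probability. Since $B\ge\ell^{11}$, Lemma 1(2) bounds the conditional expected number of unsuccessful trials in a batch by

$$O(B/\ell)+O(\ell^{10})=O(B/\ell).$$

Each task has at most one successful trial, and each batch has at least $B/2$ successes in conditional expectation. The expected number of trials is therefore at most $2T$, and the expected number of unsuccessful trials is $O(T/\ell)$. In particular, the policy stops almost surely.

By Steps 1 and 2, the expected number of wrong acceptances is $o(\epsilon)T$. Fewer than $B\le\epsilon T/2$ tasks are labeled arbitrarily. The policy is therefore $\epsilon$-accurate. Each worker serves in one batch, so she answers at most $B\le L$ tasks.

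A successful trial in state $x$ costs $|\sigma_x|+O(\log\ell)$. The other costs are each $O(T)$ in expectation:

- there are $O(T/\ell)$ unsuccessful ordinary trials, each costing $O(\ell)$;
- there are $O(T/\ell^3)$ probes, each costing $O(\ell^3)$;
- there are $O(T/\ell)$ audits, each costing $O(\ell)$.

The cost per task is thus at most $\sum_x\pi_x|\sigma_x|+O(\log\ell)$.

Under the conditions of Theorem 1, Lemma EC.2 gives $|\sigma_x|\le n_x^\bullet(\ell,\log B)+O(m)$. Either $B=L$, or both $\log B$ and $\log L$ exceed $\ell$. In both cases $n_x^\bullet(\ell,\log B)=n_x^\bullet(\ell,\log L)$. For Theorem 2(2), Lemma EC.2 gives $|\sigma_x|\le n_x(\ell,\infty)+O(m)$.

These bounds match those of Section EC.1.2, which completes the proofs of Theorems 1 and 2. ∎
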